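# Computing small Markov models for open-loop policy evaluation in contracting deterministic systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many states a finite Markov model needs to predict, within $\varepsilon$ per stage, the return of every action sequence from every initial state of a deterministic system. The system has a bounded state space, $m$ actions, Lipschitz rewards and a contraction factor $\lambda<1$. The reward bound of the model may exceed that of the system by a fixed factor. In the worst case over all dimensions, the number of states is polynomial in $1/\varepsilon$ if $m\lambda^2\le1$, and exponential in a power of $1/\varepsilon$ otherwise. In dimension $d$, we find the exact exponent whenever $m\lambda^d\le 1$. For smooth dynamics on a convex domain and rewards of smoothness $s\ge1$, $O(\varepsilon^{-d/s})$ states suffice, whereas kernel-based estimators with non-negative weights can require order $\varepsilon^{-d/2}$.

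## 1 Introduction

This report studies the smallest finite models from which the returns of a contracting deterministic system can be bounded. The question comes from the kernel-based estimator of Fonteneau, Murphy, Wehenkel and Ernst [1], which follows [2]. That estimator replaces the system by a controlled Markov chain on the sample, and its error is a sum of Bellman residuals. We show that, for open-loop action sequences, a chain can pay these residuals back in expectation and can then be much smaller.

Section 3 treats Lipschitz systems with $m$ actions and contraction factor $\lambda<1$. It compares deterministic models, Markov models with bounded rewards, and linear models with arbitrary signed weights. With $D=\ln m/\ln(1/\lambda)$, the worst-case numbers of states are as follows. The last two rows hold up to logarithmic factors.

| Setting | Deterministic | Markov | Linear |
|---|---|---|---|
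| Any dimension, $m\lambda^2<1$ | $\exp\Theta(\varepsilon^{-D})$ | $\Theta(\varepsilon^{-D})$ | $\Theta(\varepsilon^{-D})$ |
| Any dimension, $m\lambda^2>1$ | $\exp\Theta(\varepsilon^{-D})$ | $\exp\Theta(\varepsilon^{2-D})$ | $\Theta(\varepsilon^{-D})$ |
| Dimension $d\ge D$ | $\varepsilon^{-d}$ | $\varepsilon^{-\max\{dD/(d+D),\,d-2d/D\}}$ | $\varepsilon^{-dD/(d+D)}$ |
| Any dimension, one initial state | $\varepsilon^{-D}$ | $\varepsilon^{-\max\{D/2,\,D-2\}}$ | $\varepsilon^{-D/2}$ |

Section 4 treats smooth contracting systems, including continuous action spaces. There, Markov models reach the order of accuracy allowed by the smoothness of the reward, although non-negative kernels cannot in general exceed order two.

The closest earlier constructions are grids with $O(\varepsilon^{-d})$ states [3] and models that store the last few actions [4, 5]. The latter have $O(\varepsilon^{-D})$ states, but are accurate only from particular initial states or after a transient. Kernel-based models are compressed onto representative states in [6]. Exponential gaps between probabilistic and deterministic automata are known for specially designed languages [7]. To our knowledge, the threshold $m\lambda^2=1$ and the Markov exponents above are new. The threshold has the same form as the Kesten–Stigum bound [8].

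The proofs use the telescoping argument of [1], random access coding [9], Fourier sampling [10], Maurey's sampling argument [11], and invariant polytopes from positive realization theory [12]. Trading signed weights for a smaller signal goes back to [13]. The linear exponent $D/2$ is the familiar square-root bound on tensor-train ranks [14].

The results have three limits. We count states, not the cost of computing the weights. Actions may not depend on the internal state of the model. Finally, for Lipschitz systems with $d<D$ and $dD/(d+D)>2$, we locate the Markov exponent only within an interval of length less than 2.

## 2 Problem statement

Let $\mathcal X$ be a subset of a normed space, of diameter at most 1. The state evolves by $x_{t+1}=f(x_t,u_t)$, and stage $t$ yields the reward $\rho(x_t,u_t)$. Unless stated otherwise, the action space is $\mathcal U=\{0,\dots,m-1\}$ with $m\ge2$.

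**Assumption 2.1 (Contraction and Lipschitz rewards)** There is $\lambda\in(0,1)$ such that, for all $x,x',u$,
$$\|f(x,u)-f(x',u)\|\le\lambda\|x-x'\|,\qquad |\rho(x,u)-\rho(x',u)|\le\|x-x'\|,\qquad|\rho(x,u)|\le1 .$$

We put $D=\ln m/\ln(1/\lambda)$, so that $m^j=\lambda^{-jD}$. Thus $D\le 2$ means $m\lambda^2\le1$.

Action sequences are written as words. Let $f_v(x)$ be the state reached from $x$ under the word $v$, and let $R(x,vu)=\rho(f_v(x),u)$. For every non-empty word $w$,
$$|R(x,w)-R(x',w)|\le\lambda^{|w|-1}\|x-x'\|.\tag{1}$$
We fix a reference state $x_*\in\mathcal X$ and a constant $A>1$.

**Definition 2.2 (Finite models)** A *linear model* of size $N$ consists of row vectors $k(x)\in\mathbb R^N$, $N\times N$ matrices $P_u$ and column vectors $r_u\in\mathbb R^N$. It predicts
$$\hat R(x,u_0\dots u_t)=k(x)P_{u_0}\cdots P_{u_{t-1}}r_{u_t}.$$
It is a *Markov model* if each $k(x)$ is a probability vector, each $P_u$ is stochastic and each $r_u$ lies in $[-A,A]^N$. A Markov model is *deterministic* if the entries of $k(x)$ and $P_u$ are 0 or 1.

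**Definition 2.3 (Accuracy)** A model is *$\varepsilon$-accurate* if $|\hat R(x,w)-R(x,w)|\le\varepsilon$ for all $x$ and $w$. For a class of systems, $N_{\rm det}$, $N_{\rm Mar}$ and $N_{\rm lin}$ denote the supremum over the class of the least size of an $\varepsilon$-accurate model of each kind.

Let $J$ and $\hat J$ be the sums of the first $T$ true and predicted rewards. An $\varepsilon$-accurate model gives, for every horizon $T$,
$$\hat J-\varepsilon T\le J\le\hat J+\varepsilon T.\tag{2}$$
Put $\ell=\ln(1/\varepsilon)$. Our lower bounds use only words of length $O(\ell)$. They therefore also apply to models that merely satisfy (2), with $\varepsilon$ replaced by $O(\varepsilon\ell)$.

Throughout, $\varepsilon$ is sufficiently small. The constants $c,C>0$ may depend on $m,\lambda,A$, and on the dimension and smoothness when these are specified. A quantity *has exponent* $\gamma$ if it lies between $\varepsilon^{-\gamma}\ell^{-C}$ and $\varepsilon^{-\gamma}\ell^{C}$. For $e>0$ and $s\ge1$, we define
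$$\gamma_{\rm lin}(e,s)=\frac{eD}{s(e+D)},\qquad \gamma_{\rm Mar}(e,s)=\max\Big\{\gamma_{\rm lin}(e,s),\ \frac es-\frac{2e}D\Big\}.$$

Given transitions $(x^l,u^l,r^l,y^l)_{l=1}^n$, the estimator of [1] adds up the predictions
$$\hat R(x,u)=\sum_lk_l(x,u)\,r^l,\qquad \hat R(x,uw)=\sum_lk_l(x,u)\,\hat R(y^l,w),\tag{3}$$
where $k(x,u)$ is a probability vector. If all actions are sampled at the same $N$ states and use the same weights, this is a Markov model of size $N$. The classical saturation argument for positive operators [15] limits this estimator, whatever its weights.

**Proposition 2.4 (Limit of kernel-based estimators)** For every $d$, there is a system on $[0,1]^d$ satisfying Assumption 2.1, with linear dynamics and quadratic rewards, for which every $\varepsilon$-accurate estimator (3) has $n\ge c\,\varepsilon^{-d/2}$.

**Proof** Use the maximum norm and $f(x,u)=\lambda(x_d,x_1,\dots,x_{d-1})$. Let $\rho(x,0)=x_1$, and $\rho(x,u)=\|x\|_2^2/(2d)$ for $u\ne0$. For $y=f(x,u)$, accuracy and (3) give
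$$\Big|R(y,w)-\sum_lk_l(x,u)R(y^l,w)\Big|\le2\varepsilon .$$
The functions $R(\cdot,w)$ include non-zero multiples of every coordinate and of $\|\cdot\|_2^2$. Hence $\sum_lk_l(x,u)\|y^l-y\|_2^2\le C\varepsilon$. Every point of $[0,\lambda]^d$ is thus within $C\sqrt\varepsilon$ of some $y^l$. ■

## 3 Finite action space and Lipschitz systems

### 3.1 Paying back the Bellman residuals

The first lemma stores a table of $m^j$ small numbers in the law of a random state that takes $O(m^j)$ values.

**Lemma 3.1 (Decoder)** For $h\ge1$, there is a deterministic automaton with at most $9m^{h+1}$ states and outputs in $[-1,1]$ with the following property. Let $1\le j\le h$, let $g:\mathcal U^j\to\mathbb R$, and let $B>0$ satisfy $B\ge\sqrt{2m^j}\max|g|$. For a suitable initial law, the expected output on reading the last letter of $w\in\mathcal U^j$ is $g(w)/B$, and all earlier and later outputs are zero.

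**Proof** Let $\omega=\exp(2\pi\mathrm i/m)$. There is an absorbing state with output zero. The other states are the pairs $(\xi,\zeta)$, where $\xi$ is a word of length between 1 and $h$, and $\zeta^{4m}=1$.

On reading $u$ in the state $(\xi_1\dots\xi_j,\zeta)$ with $j>1$, the automaton outputs zero and moves to $(\xi_2\dots\xi_j,\zeta\omega^{\xi_1u})$. If $j=1$, it outputs $\operatorname{Re}(\zeta\omega^{\xi_1u})$ and is absorbed.

Expand $g(w)=\sum_{\xi\in\mathcal U^j}\hat g(\xi)\omega^{\xi\cdot w}$. Splitting real and imaginary parts, write $\hat g(\xi)=\sum_{\zeta^4=1}c_{\xi,\zeta}\zeta$ with $c_{\xi,\zeta}\ge0$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\sum_{\xi,\zeta}c_{\xi,\zeta}=\sum_\xi\big(|\operatorname{Re}\hat g(\xi)|+|\operatorname{Im}\hat g(\xi)|\big)\le\sqrt{2m^j}\max|g|\le B .$$
Start in $(\xi,\zeta)$ with probability $c_{\xi,\zeta}/B$, and in the absorbing state otherwise. ■

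**Definition 3.2 (Base model and residuals)** A *base model* is a Markov model on a finite set $S$, with rewards bounded by $(1+A)/2$, together with functions $V_\sigma$ on non-empty words, $\sigma\in S$, such that $V_\sigma(u)=r_u(\sigma)$. Its *residuals* are
$$\Delta_x(w)=R(x,w)-\sum_\sigma k_\sigma(x)V_\sigma(w),\qquad \Delta_{\sigma,u}(w)=V_\sigma(uw)-\sum_{\sigma'}P_u(\sigma,\sigma')V_{\sigma'}(w).$$
It has *residual bounds* $a_j>0$ if all residuals are at most $a_{|w|}$ in absolute value.

Let $\sigma_0,\sigma_1,\dots$ be the base chain started from $k(x)$. Telescoping gives
$$R(x,u_0\dots u_t)=\mathbb E\,r_{u_t}(\sigma_t)+\Delta_x(u_0\dots u_t)+\sum_{\tau=1}^t\mathbb E\,\Delta_{\sigma_{\tau-1},u_{\tau-1}}(u_\tau\dots u_t).\tag{4}$$
This identity contains one residual of each length $1,\dots,t+1$. In particular, the base model has accuracy $\sum_ja_j$. The next lemma removes the first $h$ terms of this sum. The decoder and the base chain never run at the same time, so their sizes add instead of multiplying.

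**Lemma 3.3 (Correction of a base model)** Consider a base model with residual bounds $a_j$, and integers $1\le h\le p$. There is a linear model of size at most $Cp^3(|S|+m^h)$ and accuracy
$$\lambda^p+\sum_{j>h}a_j .$$
It is a Markov model if $a_jm^{j/2}\le c/p^2$ for all $j\le h$.

**Proof** Fix an integer $K\ge2$ such that $\chi=1-1/K$ satisfies $\chi^2A\ge(1+A)/2$. Put $H=Kp$ and $B_j=\sqrt{2m^j}\,a_j$.

The new chain carries a clock in $\{0,\dots,H-1\}$, which is initially uniform and advances by one modulo $H$. A stage is *active* if the clock reads at least $p$. Each stage is therefore active with probability $\chi$. A *window* begins at stage 0 and whenever the clock reads 0. The *origin* of the first window is the initial state $x_0$, and the origin of every later window is $x_*$.

At the start of a window with origin $x$, the chain forgets everything except the clock and draws a new mode.

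- With probability $\chi$, the mode is *plain*. The base chain runs from $k(x)$, and its reward divided by $\chi^2$ is paid at active stages.
- Otherwise, the mode is a pair $(\tau,j)$ with $0\le\tau<H$ and $1\le j\le h$. Each pair has probability $1/(KHh)$. The base chain runs from $k(x)$ and pays nothing. On entering a stage with clock $\tau$, it is replaced by the decoder, initialized with $B=B_j$ for the restriction of a residual to $\mathcal U^j$. This residual is $\Delta_x$ if the stage begins the window. Otherwise it is $\Delta_{\sigma,u}$, where $\sigma$ and $u$ are the preceding base state and action. At active stages of the window, the decoder's output is paid after multiplication by $B_jKHh/\chi$.

The state consists of the clock, the mode, and either a base state or a decoder state. This is a time-invariant controlled Markov chain with at most $H(Hh+1)(|S|+9m^{h+1})$ states. Plain payments are bounded by $A$. Decoder payments are bounded by $2K^2p^2B_j$, which is at most $A$ under the stated condition.

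Now condition on the clock. Suppose that stage $t$ is active and that its window began at stage $t_0$ with origin $x$. Apply (4) to $R(x,u_{t_0}\dots u_t)$. The plain mode contributes $1/\chi$ times the first term of (4) to the expected payment at stage $t$. Each residual of length $j\le h$ in (4) is contributed, with the factor $1/\chi$, by the single mode that starts a decoder of length $j$ at stage $t-j+1$. No other mode pays at stage $t$. Hence $\chi$ times the conditional expected payment is within $\sum_{j>h}a_j$ of $R(x,u_{t_0}\dots u_t)$.

If $t_0=0$, this last number is the true reward. If $t_0>0$, then $t-t_0\ge p$, and (1) shows that it is within $\lambda^p$ of the true reward. Averaging over the clock proves the lemma. ■

**Lemma 3.4 (Choice of parameters)** Let $e>0$, $s\ge1$ and $\nu\ge2s(e+D)/D$. Suppose that, for every small $b>0$, the system has a base model with at most $Cb^{-e}$ states and residual bounds
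$$a_j=C\big((b\lambda^j)^s+b^\nu\lambda^j\big).\tag{5}$$
Then it has $\varepsilon$-accurate linear and Markov models of sizes at most $\varepsilon^{-\gamma_{\rm lin}(e,s)}\ell^C$ and $\varepsilon^{-\gamma_{\rm Mar}(e,s)}\ell^C$, respectively.

**Proof** Write $\gamma=\gamma_{\rm lin}(e,s)$. Let $n=m^h$ be the largest power of $m$ not exceeding $\varepsilon^{-\gamma}$ in the linear case, or $\min\{\varepsilon^{-\gamma},\varepsilon^{-2}\ell^{-5}\}$ in the Markov case. Put $b=\varepsilon^{1/s}n^{1/D}$. Then
$$(b\lambda^h)^s=\varepsilon,\qquad b\le\varepsilon^{D/(s(e+D))},\qquad b^\nu\le\varepsilon^2 .$$
Let $p$ be the least integer with $\lambda^p\le\varepsilon$, so that $h\le p\le C\ell$. Lemma 3.3 gives accuracy $C\varepsilon$ and size at most $C\ell^3(\varepsilon^{-e/s}n^{-e/D}+n)$, which is of the announced order.

In the Markov case, the sequence $(b\lambda^j)^sm^{j/2}$ is geometric in $j$. For $j\le h$, it is thus at most $\max\{b^s,\varepsilon\sqrt n\}\le\ell^{-5/2}$. Moreover $b^\nu m^{j/2}\le\varepsilon$. The condition of Lemma 3.3 therefore holds for small $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ■

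### 3.2 Lower bounds on the size of a model

Write $P_v$ for the product of the matrices $P_u$ along a word $v$. Choose $M$ row vectors $\pi_i$ of the form $k(x)P_v$, and $n$ column vectors $q_l$ of the form $P_wr_u$. We say that the model *fits* $E\in\{-1,1\}^{M\times n}$ *at level* $a\in(0,1]$ if, for some such choice,
$$|\pi_iq_l-aE_{il}|\le a/2\qquad\text{for all }i,l.$$
In a Markov model, the $\pi_i$ are probability vectors and the entries of the $q_l$ lie in $[-A,A]$.

**Lemma 3.5 (Three obstructions)**

(i) Let $F$ be a complex $n\times n$ matrix with entries of modulus 1 and orthogonal rows. Any matrix within $a/\sqrt2$ of $aF$ in each entry has rank at least $n/2$. Consequently, some $E\in\{-1,1\}^{M\times n}$ can be fitted only by models of size at least $\min\{M,n\}/4$.

(ii) If a Markov model of size $N$ fits the matrix whose rows are all $2^n$ sign vectors, then $\ln N\ge na^2/(8A^2)$.

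(iii) Let $Q=\lceil32A^2a^{-2}\ln(4n)\rceil$, and suppose that $n\ge2Q\log_2M$. If every $E\in\{-1,1\}^{M\times n}$ is fitted by some Markov model of size $N$, then $N\ge M/(2\log_2(11A/a))$.

**Proof**

- (i) All singular values of $aF$ equal $a\sqrt n$. Its squared Frobenius distance to a matrix of rank $N$ is thus at least $(n-N)a^2n$. By hypothesis, this squared distance is at most $a^2n^2/2$. For the consequence, let $E$ contain a Hadamard matrix whose order is the largest power of two not exceeding $\min\{M,n\}$.

- (ii) For a sign vector $\eta$ and its row $\pi_\eta$,
$$na/2\le\sum_l\eta_l\,\pi_\eta q_l\le\max_\sigma\sum_l\eta_lq_l(\sigma).$$
For uniform $\eta$, the sub-Gaussian maximal inequality bounds the expectation of the right side by $A\sqrt{2n\ln N}$.

- (iii) We may assume $N\le M$. Draw $Q$ independent states from $\pi_i$. By Hoeffding's inequality, the average of $q_l$ over these states differs from $\pi_iq_l$ by more than $a/4$ with probability at most $1/(2n)$. Hence one list of $Q$ states works for all $l$. Round the entries of the $q_l$ to the nearest multiples of $a/4$, which leaves at most $11A/a$ possible values per entry. Since $a/2+a/4+a/8<a$, the $M$ lists and the rounded entries determine $E$. Therefore
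$$2^{Mn}\le N^{QM}(11A/a)^{Nn}\le2^{Mn/2}(11A/a)^{Nn}.\qquad ■$$

For an integer $d\ge D$, consider the following dynamics in the maximum norm:
$$\mathcal X=\prod_{j=1}^d[0,\lambda^{j-1}],\qquad f(x,u)=(\lambda x_d+u\lambda^d,\ \lambda x_1,\dots,\lambda x_{d-1}).\tag{6}$$
Each $f(\cdot,u)$ is a similarity of ratio $\lambda$. Since $m\lambda^d\le1$, these maps send the interior of $\mathcal X$ to disjoint subsets of itself. By induction, so do the maps $f_w$ with $w\in\mathcal U^h$.

Below, $C^s$ denotes the Hölder space of order $s$. For integer $s$, this means that the derivatives of order $s-1$ are Lipschitz.

**Lemma 3.6 (Hard rewards)** Let $d\ge D$, $s\ge1$ and $e=d$. For the dynamics (6) and each kind of model, there is a reward, satisfying Assumption 2.1 and bounded in $C^s$ uniformly in $\varepsilon$, for which $\varepsilon$-accuracy requires at least

- $c\,\varepsilon^{-e}$ states for deterministic models,
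- $c\,\varepsilon^{-\gamma_{\rm lin}(e,s)}$ states for linear models,
- $\varepsilon^{-\gamma_{\rm Mar}(e,s)}\ell^{-C}$ states for Markov models.

If accuracy is required only from the centre $x_0$ of $\mathcal X$, the same holds with $e=D$.

**Proof** Let $b\le b_0=\lambda^{d-1}/2$. We choose $M=\Theta(b^{-e})$ points $x^i$ whose open balls of radius $b$ are disjoint and contained in $\mathcal X$. In the first case, we take a grid and put $\pi_i=k(x^i)$. In the second, we take the points $f_v(x_0)$ with $v\in\mathcal U^j$, where $j$ is maximal with $b_0\lambda^j\ge b$, and put $\pi_i=k(x_0)P_v$.

For deterministic models, take $\rho(x,u)=x_1$ and $b=2\varepsilon\lambda^{1-d}$. Under the same actions, two distinct points $x^i$ give rewards that differ by more than $2\varepsilon$ at one of the first $d$ stages. The $M$ basis vectors $\pi_i$ are therefore distinct.

For the other models, fix a smooth function $\psi$ supported in the open unit ball, with $\psi(0)=1$. For a small constant $c_0$, define $\delta$ by $c_0\delta^s=2\varepsilon$. Let $n=m^h$ and $b=\delta\lambda^{-h}=\delta n^{1/D}$. The $Mn$ balls of radius $\delta$ around the points $f_w(x^i)$, $w\in\mathcal U^h$, are disjoint. For any sign matrix $E$, the reward
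$$\rho(x,u)=c_0\delta^s\sum_{i,w}E_{iw}\,\psi\Big(\frac{x-f_w(x^i)}\delta\Big)$$
thus has the required regularity. Every $\varepsilon$-accurate model for it fits $E$ at level $2\varepsilon$.

First choose $n=\Theta(\varepsilon^{-\gamma_{\rm lin}(e,s)})$. Then $b\to0$ and $M=\Theta(n)$. Lemma 3.5(i) gives the linear bound, which also applies to Markov models.

The second term of $\gamma_{\rm Mar}$ matters only if $D>2s$. In that case, choose $n=\Theta(\varepsilon^{-2}\ell^3)$. Again $b\to0$, and now $M=\Theta(\varepsilon^{-e/s+2e/D}\ell^{-3e/D})$. Since $Q\log_2M=O(\varepsilon^{-2}\ell^2)$, Lemma 3.5(iii) applies and gives the Markov bound. ■

When $d<D$, there is no room for these disjoint images. A different system still gives the linear bound.

**Lemma 3.7 (Linear models in every dimension)** For every $d\ge1$, some system on $[0,1]^d$ satisfying Assumption 2.1 requires $\varepsilon$-accurate linear models of size at least $c(\varepsilon\ell)^{-\gamma_{\rm lin}(d,1)}$.

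**Proof** Use the maximum norm. For an integer $j\ge1$, put $q=m^j$, $h=dj$, $n=q^d$, and
$$\mu=\lambda\Big(1-\frac1{2h}\Big),\qquad\kappa=\frac{\lambda(1-\lambda)}{8h},\qquad\beta=\frac\kappa{2q}.$$
Let $o=(\frac12,\dots,\frac12)$, and let $Z_t$ be the closed ball of centre $\mu^to$ and radius $\kappa\mu^t$. Let $g_0,\dots,g_{h-1}$ list the standard basis vectors multiplied by $1,m,\dots,m^{j-1}$. For $t<h$ and $x\in Z_t$, define
$$f(x,u)=\mu x+\mu^{t+1}\beta u\,g_t .$$
For $t<t'$, the sets $Z_t$ and $Z_{t'}$ are at distance at least $\mu^t(1-\lambda)/4$. Their translation terms differ by at most $\mu^t\kappa=(\lambda-\mu)\mu^t(1-\lambda)/4$. Hence $f(\cdot,u)$ is $\lambda$-Lipschitz on the union of these balls. By McShane's theorem, a real Lipschitz function extends with the same constant. We extend each coordinate in this way and truncate it to $[0,1]$.

Let $G=\{0,\dots,q-1\}^d$. From $o+\beta y$ with $y\in G$, the word $w=u_0\dots u_{h-1}$ leads through $Z_0,Z_1,\dots$ to $\mu^h(o+\beta(y+z(w)))$. Here $z(w)=\sum_tu_tg_t$ is a bijection from $\mathcal U^h$ to $G$. Put $a=\mu^h\beta/2$. At the points $\mu^h(o+\beta z)$ with $z\in G+G$, prescribe
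$$\rho(\cdot,0)+\mathrm i\rho(\cdot,1)=a\exp(\mathrm i\pi\|z\|_2^2/q).$$
These points are at least $2a$ apart, so both rewards extend to 1-Lipschitz functions bounded by 1. The other rewards are set to zero.

Up to unimodular row and column factors, $(\exp(\mathrm i\pi\|y+z\|_2^2/q))_{y,z\in G}$ is the Fourier matrix of $(\mathbb Z/q)^d$. If $a\ge2\varepsilon$, Lemma 3.5(i) shows that the matrix with entries $k(o+\beta y)P_w(r_0+\mathrm ir_1)$ has rank at least $n/2$. Since $\mu^h\ge\lambda^h/2$, we have $a\ge c\,n^{-1/D-1/d}/\ln n$. We may therefore take $n\ge c(\varepsilon\ell)^{-dD/(d+D)}$. ■

### 3.3 Size of the smallest models

**Theorem 3.8 (Threshold in arbitrary dimension)** Over all systems satisfying Assumption 2.1, in all normed spaces,
$$\ln N_{\rm det}=\Theta(\varepsilon^{-D}),\qquad N_{\rm lin}=\Theta(\varepsilon^{-D}),$$
and
$$N_{\rm Mar}=\begin{cases}\Theta(\varepsilon^{-D})&\text{if }m\lambda^2<1,\\ \varepsilon^{-\Theta(1)}&\text{if }m\lambda^2=1,\\ \exp\Theta(\varepsilon^{2-D})&\text{if }m\lambda^2>1.\end{cases}$$
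The constants depend only on $m$, $\lambda$ and $A$.

**Proof** Let $W_h$ be the set of words of length between 1 and $h$.

- *Lower bounds.* Take $\mathcal X=[-\frac12,\frac12]^{W_h}$ with the maximum norm. Let $\rho(x,u)=x(u)$. Let $f(x,u)(w)=\lambda x(uw)$ for $|w|<h$, and $f(x,u)(w)=0$ for $|w|=h$. Then $R(x,w)=\lambda^{h-1}x(w)$ for $w\in\mathcal U^h$.

  Choose $h$ maximal with $a=\lambda^{h-1}/2\ge2\varepsilon$, so that $n=m^h=\Theta(\varepsilon^{-D})$. An accurate model fits the matrix of all $2^n$ sign vectors at level $a$. Hence $N_{\rm det}\ge2^n$. Lemma 3.5 gives $N_{\rm Mar}\ge N_{\rm lin}\ge n/4$ and $\ln N_{\rm Mar}\ge c\,\varepsilon^{2-D}$.

For the upper bounds, let $h$ be minimal with $\lambda^h\le\varepsilon$, and put $n=|W_h|=\Theta(\varepsilon^{-D})$. The *memory automaton* stores the word $v$ of the last $h$ actions, or all past actions if there are fewer, and pays $R(x_*,vu)$. By (1), it is $\varepsilon$-accurate after the first $h$ stages.

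- *Markov models with $m\lambda^2<1$, and linear models.* Put $B_j=\sqrt{2m^j}\lambda^{j-1}$. If $m\lambda^2<1$, there is a constant $j_0$ with $\sum_{j>j_0}B_j\le A-1$.

  With probability $1/A$, draw a table $g\in\{-1,1\}^{W_{j_0}}$ of mean $R(x,\cdot)$ and run the memory automaton, replacing its first $j_0$ payments by the entries of $g$. For $j_0<j\le h$, with probability $B_j/A$, run instead the decoder with $B=B_j$ for the function $R(x,\cdot)-R(x_*,\cdot)$ on $\mathcal U^j$. With the remaining probability, pay nothing. Multiply all payments by $A$.

  This Markov model has $O(m^h)$ states. It is exact during the first $h$ stages and $\varepsilon$-accurate afterwards. For any $\lambda<1$, the same construction with $j_0=0$, and with $A$ replaced by $1+\sum_{j\le h}B_j$, gives a linear model of size $O(m^h)$.

- *Deterministic models.* A finite family $\mathcal G\subset[-A,A]^{W_h}$ of tables defines an automaton with at most $(|\mathcal G|+1)n$ states. It pays according to its initial table for $h$ stages and then continues as the memory automaton. By (1), the vector $R(x,\cdot)$ lies in the box
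$$\mathcal B=\{y\in[-1,1]^{W_h}:\ |y_w-R(x_*,w)|\le\lambda^{|w|-1}\text{ for all }w\}.$$
This box has an $\varepsilon$-net $\mathcal G$ with $\ln|\mathcal G|\le C\sum_{j\le h}m^j(h-j+1)\le Cm^h$.

- *Markov models with $m\lambda^2\ge1$.* It now suffices that every vertex $y$ of $\mathcal B$ be within $\varepsilon$ of the convex hull of $\mathcal G$. Let $\mathbb P_y$ be the product law on $\{-A,A\}^{W_h}$ with mean $y$. Put $y^*=R(x_*,\cdot)$ and $L_y=d\mathbb P_y/d\mathbb P_{y^*}$. Then
$$\mathbb E_{y^*}L_y^2=\prod_w\Big(1+\frac{(y_w-y^*_w)^2}{A^2-(y^*_w)^2}\Big)\le\Lambda:=\exp\Big(\frac1{A^2-1}\sum_{j\le h}m^j\lambda^{2j-2}\Big).$$

  Draw $N_0=\lceil40A^2\Lambda n/\varepsilon^2\rceil$ independent tables $g$ from $\mathbb P_{y^*}$. Let $Y$ be the sample mean of $L_y(g)$, and $Y_w$ that of $L_y(g)(g(w)-y_w)$. Their expectations are 1 and 0. Chebyshev's inequality gives
$$\mathbb P\big(Y<\tfrac12\ \text{ or }\ \max_w|Y_w|>\tfrac\varepsilon2\big)\le\frac{4\Lambda}{N_0}+\frac{16A^2\Lambda n}{N_0\varepsilon^2}\le\frac12 .$$
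Outside this event, weights proportional to $L_y(g)$ give a convex combination within $\varepsilon$ of $y$.

  Let $\mathcal G$ be the union of $n+1$ independent samples of this kind. With positive probability, it serves all vertices, of which there are at most $2^n$. Thus $\ln N_{\rm Mar}\le\ln\Lambda+C\ell$. Finally, $\ln\Lambda=O(\ell)$ if $m\lambda^2=1$, and $\ln\Lambda=O(\varepsilon^{2-D})$ if $m\lambda^2>1$. ■

Contraction is necessary in this theorem. With $\lambda=1$ and $\varepsilon\le1/4$, the systems in the first step require $m^h/4$ states for arbitrarily large $h$.

**Theorem 3.9 (Exponents in finite dimension and for one initial state)** Let Assumption 2.1 hold.

(i) Over systems in $d$-dimensional normed spaces, $N_{\rm det}=\Theta(\varepsilon^{-d})$, $N_{\rm lin}$ has exponent $dD/(d+D)$, and
$$N_{\rm Mar}\le\varepsilon^{-\max\{dD/(d+D),\ d-2d/D\}}\,\ell^C .$$
This exponent is exact if $d\ge D$ or $dD/(d+D)\le2$. In the remaining case, $N_{\rm Mar}\ge\varepsilon^{-(d-2)}\ell^{-C}$.

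(ii) Over systems in all normed spaces, if accuracy is required only from one given initial state, then $N_{\rm det}$, $N_{\rm Mar}$ and $N_{\rm lin}$ have exponents $D$, $\max\{D/2,D-2\}$ and $D/2$, respectively.

**Proof** In case (i), $\mathcal X$ has a $b$-net $S\subset\mathcal X$ with at most $Cb^{-e}$ points, where $e=d$. In case (ii), replace $\mathcal X$ by the set reachable from the initial state $x_0$. The points $f_v(x_0)$ with $|v|\le\lceil\ln b/\ln\lambda\rceil$ then form such a net, with $e=D$.

Take the base model that rounds the initial state and each successor state to $S$, with $V_\sigma=R(\sigma,\cdot)$. It is deterministic and has residual bounds $b\lambda^{j-1}$ by (1). Equation (4) gives the deterministic upper bound, and Lemma 3.4 with $s=1$ gives the other two.

Lemma 3.6 gives the lower bounds in (i) for $d\ge D$. Applied in dimension $\lceil D\rceil$, it gives those in (ii). Lemma 3.7 gives the linear lower bound for every $d$. This also settles the Markov exponent when $dD/(d+D)\le2$, since that condition is equivalent to $\gamma_{\rm Mar}(d,1)=\gamma_{\rm lin}(d,1)$.

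Finally, if $d<D$, apply Lemma 3.6 with the smaller contraction factor $m^{-1/d}$, for which $D$ becomes $d$. This yields the bounds $c\,\varepsilon^{-d}$ and $\varepsilon^{-(d-2)}\ell^{-C}$. ■

As in [1], the system need only be known through a sample of transitions.

**Corollary 3.10 (Bounds from a sample)** Suppose that every $(x,u)$ is within distance $\alpha$ of a sampled transition with the same action. Take any system on $\mathcal X$ that agrees with the sample and satisfies Assumption 2.1, and any $\varepsilon$-accurate model of it. Then the true return satisfies
$$|J-\hat J|\le\Big(\varepsilon+\frac{2\alpha}{1-\lambda}\Big)T .$$

**Proof** The two dynamics differ by at most $2\lambda\alpha$, and the two reward functions by at most $2\alpha$. The trajectories stay within $2\lambda\alpha/(1-\lambda)$ of each other. The rewards at each stage thus differ by at most $2\alpha/(1-\lambda)$. ■

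For example, a grid of $n$ transitions in dimension $d$ yields bounds of width $O(Tn^{-1/d})$ from a Markov model with $n^{\max\{D/(d+D),\,1-2/D\}}$ states, up to logarithmic factors.

## 4 General action space and smooth systems

In this section, $\mathcal U$ may be any set. In particular, it may be a family of feedback laws, provided that the closed-loop dynamics and rewards satisfy the following assumption.

**Assumption 4.1 (Smoothness of $f$ and $\rho$)** Assumption 2.1 holds, and $\mathcal X$ is a compact convex set with non-empty interior in a $d$-dimensional normed space. The maps $f(\cdot,u)$ are $C^\infty$ on $\mathcal X$, with derivatives of each order bounded uniformly in $u$. For some $s\ge1$, the rewards $\rho(\cdot,u)$ are bounded in $C^s$ uniformly in $u$.

Constants may now depend on $\mathcal X$, on the norm and on these bounds. To get past Proposition 2.4, we let each state of the chain stand for a signed combination of nearby system states. The transition probabilities remain non-negative.

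**Lemma 4.2 (A base model of high order)** Under Assumption 4.1, for every integer $\nu\ge2$ and every small $b>0$, there is a base model with at most $Cb^{-d}$ states and residual bounds (5).

**Proof**

- *An invariant polytope.* Translate so that $0\in\mathcal X$. Let $\Pi$ be the space of polynomials of degree less than $\nu$. Fix a finite set $\Xi\subset\mathcal X$ on which interpolation from $\Pi$ is uniquely solvable. Every linear functional $\mu$ on $\Pi$ then has a unique expression $\mu(P)=\sum_{\xi\in\Xi}\mu_\xi P(\xi)$.

  Put $B=6/(1-\lambda)$. For $\theta>0$, let $\mathcal C_\theta$ be the set of functionals such that $\mu(1)=1$ and
$$|\mu(v\mapsto F(v,\dots,v))|\le\theta B^j\|F\|$$
for every $j$-linear form $F$ with $1\le j<\nu$. These sets are concentric balls for a norm on the hyperplane $\mu(1)=1$. Put $\theta_0=(1+\lambda)/2$ and $\theta_1=(1+\theta_0)/2$. Choose a finite set $\mathcal V\subset\mathcal C_1$ whose convex hull contains $\mathcal C_{\theta_1}$. It does not depend on $b$.

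  Evaluation at a point of norm at most 2 belongs to $\mathcal C_{\theta_0}$. Now let $\mu\in\mathcal C_1$ and $\|v_0\|\le3$, and let $G$ be a linear map with $\|G\|\le\lambda$. Expanding by multilinearity gives
$$|\mu(v\mapsto F(v_0+Gv,\dots,v_0+Gv))|\le(3+\lambda B)^j\|F\|=(\theta_0B)^j\|F\|.\tag{7}$$
Hence the functional $P\mapsto\mu(P(v_0+G\,\cdot))$ belongs to $\mathcal C_{\theta_0}$.

- *The chain.* Let $Z\subset\mathcal X$ be a $b$-net with at most $Cb^{-d}$ points. For $z\in Z$, put $\varphi_z(v)=(1-b)z+bv$. This map sends $\mathcal X$ into $\mathcal X$, within distance $b$ of $z$. Also, $\|\varphi_z^{-1}(x)\|\le2$ whenever $\|x-z\|\le b$. Take $S=Z\times\mathcal V$ and
$$V_{z,\mu}(w)=\sum_\xi\mu_\xi R(\varphi_z(\xi),w).$$
Since $\sum_\xi\mu_\xi=1$, the rewards are $V_{z,\mu}(u)=\rho(z,u)+O(b)$. They are bounded by $(1+A)/2$ for small $b$.

  To initialize from $x$, choose $z\in Z$ within $b$ of $x$, and draw an element of $\mathcal V$ whose mean is evaluation at $\varphi_z^{-1}(x)$. To move from $(z,\mu)$ under $u$, choose $z'\in Z$ within $b$ of $f(z,u)$, and define
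$$\mu'(P)=\sum_\xi\mu_\xi\,P\big(\varphi_{z'}^{-1}f(\varphi_z(\xi),u)\big).$$
Let $G$ be the derivative of $f(\cdot,u)$ at $z$, so that $\|G\|\le\lambda$. By Taylor's formula, the argument of $P$ equals $v_0+G\xi+O(b)$, where $v_0=\varphi_{z'}^{-1}f(z,u)-Gz$ has norm at most 3. Since $\mu'(1)=1$, Equation (7) gives $\mu'\in\mathcal C_{\theta_1}$ for small $b$. The chain moves to $z'$ and draws an element of $\mathcal V$ with mean $\mu'$.

- *The residuals.* The function $V_{z,\mu}$ is linear in $\mu$. Each residual is therefore of the form $\int R(x,w)\,d\zeta(x)$, where the signed measure $\zeta$ has total variation at most $C$, annihilates $\Pi$, and is supported in $\mathcal X$ within $2b$ of a net point $z$.

  For every order $l\ge1$, we have $\|\nabla^lf_v\|\le C_l\lambda^{|v|}$. This is clear for $l=1$. For $l>1$, the chain rule and induction on $l$ give $\|\nabla^lf_{vu}\|\le\lambda\|\nabla^lf_v\|+C\lambda^{2|v|}$, from which the bound follows.

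  Write $w=vu$ and $j=|w|$. Let $P$ be the Taylor polynomial of $\rho(\cdot,u)$ of degree $\lceil s\rceil-1$ at $f_v(z)$. On the support of $\zeta$, the function $R(\cdot,w)$ is within $C(b\lambda^j)^s$ of $P\circ f_v$. The derivatives of order $\nu$ of $P\circ f_v$ are $O(\lambda^j)$, so on this support $P\circ f_v$ is within $Cb^\nu\lambda^j$ of an element of $\Pi$. Integrating against $\zeta$ gives (5). ■

**Theorem 4.3 (Markov models of smooth systems)** Let Assumption 4.1 hold.

(i) For any action space, there is an $\varepsilon$-accurate Markov model with $O(\varepsilon^{-d/s})$ states. For $\mathcal X=\mathcal U=[0,1]^d$, this order is optimal in the worst case, even among linear models.

(ii) For $m$ actions, there are $\varepsilon$-accurate linear and Markov models of sizes at most $\varepsilon^{-\gamma_{\rm lin}(d,s)}\ell^C$ and $\varepsilon^{-\gamma_{\rm Mar}(d,s)}\ell^C$, respectively. If $d\ge D$, both exponents are optimal for the dynamics (6), in the worst case over rewards.

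**Proof** For (i), apply Lemma 4.2 with $\nu\ge s$. By (4), the base model has accuracy $\sum_ja_j\le Cb^s$, so it suffices to take $b=c\,\varepsilon^{1/s}$.

For optimality, let $f$ be constant. Take $\psi$ as in Lemma 3.6, a small constant $c_0$, and $\delta$ with $c_0\delta^s=2\varepsilon$. Choose $\Theta(\delta^{-d})$ points $x^i$ of the cube with disjoint balls of radius $\delta$, and put
$$\rho(x,u)=c_0\delta^s\sum_{i,l}E_{il}\,\psi\Big(\frac{x-x^i}\delta\Big)\psi\Big(\frac{u-x^l}\delta\Big).$$
An accurate model fits $E$ at level $2\varepsilon$. Lemma 3.5(i) provides a sign matrix for which this requires $c\,\varepsilon^{-d/s}$ states.

For (ii), the upper bounds follow from Lemmas 4.2 and 3.4, and the lower bounds from Lemma 3.6. ■

In particular, the system of Proposition 2.4 satisfies Assumption 4.1 for every $s$. It has Markov models with $\varepsilon^{-o(1)}$ states, while every kernel-based estimator (3) for it needs at least $c\,\varepsilon^{-d/2}$ transitions.
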